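\documentclass[10pt]{amsart}

\usepackage{amsmath,amssymb,amsfonts,hyperref}

\title{Greedy covering is optimal on homogeneous spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\begin{abstract}
The greedy algorithm covers a finite homogeneous metric space $X$ by balls with density at most $\ln|X|+1$. It is shown that no efficient algorithm can exploit the symmetry of $X$ to do asymptotically better: unless NP has randomized quasi-polynomial algorithms, one cannot distinguish Cayley graphs of covering density $1+o(1)$ from Cayley graphs of covering density $(1-o(1))\ln|X|$. The construction is applied to spaces with Euclidean volume growth, where the threshold becomes Rogers' $n\ln n$, and to abelian groups and tori.
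\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be a compact metric space, and let $\cN(X,r)$ be the least number of closed balls of radius $r$ that cover it. Suppose that $X$ carries a probability measure which gives all balls of radius $r>0$ the same mass $\omega_r>0$. The product $\omega_r\,\cN(X,r)$ is the \emph{covering density}. Extending Chv\'atal's analysis \cite{Chvatal} of the greedy algorithm, Rolfes and Vallentin \cite{RV} proved
\begin{equation}
\label{eq:RV}
\frac{1}{\omega_r}\leq \cN(X,r)\leq \frac{1}{\omega_{r-\varepsilon}}\left(\ln\frac{\omega_{r-\varepsilon}}{\omega_\varepsilon}+1\right)
\qquad (0<\varepsilon<r/2).
\end{equation}
They suggest that the hardness of approximating \textsc{set cover} is a barrier to improving geometric covering bounds of this kind.

However, the spaces in their applications, spheres and tori, have transitive isometry groups. The known hard instances of \textsc{set cover} encode an arbitrary Boolean formula and come with no such symmetry. So we ask: \emph{does the barrier survive in homogeneous spaces, or can an algorithm use the group to beat the greedy bound?}

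The basic finite examples are Cayley graphs. Let $G$ be a finite group and $S=S^{-1}\subseteq G\setminus\{1\}$. Give distinct $g,h\in G$ distance $1$ if $g^{-1}h\in S$ and distance $2$ otherwise. For this space $X$ the number $\cN(X,1)$ is the domination number of the graph, and \eqref{eq:RV} with $r=3/2$ and $\varepsilon=1/4$ gives
\begin{equation}
\label{eq:finite}
1\leq \omega_1\,\cN(X,1)\leq \ln|X|+1 .
\end{equation}
We show that it is hard to tell at which end of this interval the density lies. \emph{Quasi-polynomial} means $\exp((\ln N)^{O(1)})$ for inputs of size $N$. Groups are given by their multiplication tables.

\begin{theorem}
\label{thm:main}
There is a randomized quasi-polynomial time algorithm which transforms a Boolean formula into a Cayley graph $X$ of a solvable group and an integer $M$, with $\omega_1=(1+o(1))/M$, such that:
\begin{enumerate}
\item[(a)] if the formula is satisfiable, then always $\cN(X,1)\leq M$;
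\item[(b)] if it is not, then $\cN(X,1)\geq(1-o(1))\,M\ln|X|$ with probability $1-o(1)$.
\end{enumerate}
\end{theorem}

Here $o(1)$ refers to the size of the formula tending to infinity. We call a task \emph{hard} if a quasi-polynomial algorithm for it would give bounded-error randomized quasi-polynomial algorithms for all of NP. Thus, for every $\varepsilon>0$, it is hard to approximate the domination number of Cayley graphs within $(1-\varepsilon)\ln|X|$. This matches \eqref{eq:finite}, including the constant.

We prove Theorem~\ref{thm:main} in Section~\ref{sec:proof}. In Section~\ref{sec:applications} we pass to compact groups in which the ball of radius $r$ has measure exactly $r^n$. There it is hard to distinguish density $1+\varepsilon$ from density $(1-\varepsilon)n\ln n$. We also obtain the factor $(\ln|X|)^{1-\varepsilon}$ for abelian groups.

For general \textsc{set cover}, logarithmic hardness is due to Lund and Yannakakis \cite{LY}, the constant $1$ to Feige \cite{Feige}, and NP-hardness with this constant to Dinur and Steurer \cite{DS}. Regular instances were treated by Feige, Lov\'asz and Tetali \cite{FLT}, but regularity is much weaker than transitivity. On Cayley graphs, the clique number and the chromatic number are known to be NP-hard \cite{CGV,GR}. We know of no earlier inapproximability result for domination in vertex-transitive graphs. Extremal questions about covering a group by translates are studied in \cite{BJR}, and convex bodies with covering density of order $n\ln n$ were recently constructed in \cite{OpenAI}. These are existence results and do not concern recognizing the spaces which have thin coverings.

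The proof borrows several ideas. Converting a repeated game into a covering problem by random partitions comes from \cite{LY,Feige}. The colour symmetry of $3$-colouring was used for domination problems in \cite{FHKS}. Routing a constraint graph through a fixed network is a standard device for probabilistically checkable proofs \cite{PS,DM}. What has to be added is a way to make all sets translates of a single symmetric set while keeping both the perfect covering in (a) and the constant in (b). The price is a randomized quasi-polynomial reduction, as in \cite{LY}. We do not obtain NP-hardness.

\section{Proof of Theorem~\ref{thm:main}}
\label{sec:proof}

We rely on three published results.

\emph{Gap colouring} \cite{Petrank,FHKS}. There is $\eta>0$ for which it is NP-hard to distinguish the following two kinds of $5$-regular graphs $F$ on $N$ vertices: \emph{good} ones, which are $3$-colourable, and \emph{bad} ones, in which every $3$-colouring has at least $\eta N$ monochromatic edges.

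\emph{Routing} \cite{Benes}. Let $e_1,\ldots,e_d$ be the standard basis of $\F_2^d$. Every permutation of $\F_2^d$ can be factored, in time polynomial in $2^d$, into $2d-1$ permutations, the $i$-th of which sends each $h$ to $h$ or to $h+e_{\min(i,2d-i)}$.

\emph{Parallel repetition.} The value of a game between a referee and two noncommunicating players is their largest winning probability; randomized strategies do not increase it. Let a game have value at most $1-\delta$. If it is a projection game (the questions and the first answer determine the only winning second answer), then its $\ell$-fold repetition has value at most $(1-\delta^2/16)^\ell$ \cite[Corollary 1.2]{DS}. For any game with answer set $\Sigma$ the bound $(1-\delta^3/6000)^{\ell/\log|\Sigma|^2}$ holds \cite[Theorem 4]{Holenstein}.

\smallskip

From now on $F$ is good or bad, $N$ is large, and
\[
d=\lceil\log_2N\rceil,\qquad H=\F_2^d,\qquad \kappa=1/d .
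\]
We fix an integer $K\geq8$; for Theorem~\ref{thm:main} one can take $K=8$. Colours are elements of $\Z_3$. The proof consists of five lemmas.

The first lemma moves all information about $F$ into a precolouring of a translation-invariant graph.

\begin{lemma}
\label{lem:routing}
One can construct in polynomial time a graph $J$ on $H\times I$, with $|I|=O(d)$, a set $W=H\times I_0$, with $I_0\subseteq I$ and $|I_0|\geq2$ a power of two, and a map $P\colon W\to\Z_3$ with the following properties.
\begin{enumerate}
\item[(i)] $J$ is invariant under translations by $H$, has bounded degree, and has no edge inside a layer $H\times\{i\}$. Vertices in $W$ have degree at most one.
\item[(ii)] If $F$ is good, then $P$ extends to a proper colouring of $J$.
\item[(iii)] If $F$ is bad, then every extension of $P$ has at least $\eta N$ monochromatic edges.
\end{enumerate}
\end{lemma}

\begin{proof}
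A \emph{wire} between vertices $x$ and $y$ consists of three paths $x,p_1,p_2,p_3,y$, one for each colour $c$. Every inner vertex has its own pendant neighbour, which belongs to $W$. The wire is \emph{on} if, for each $c$, the pendant neighbours of $p_1,p_2,p_3$ are precoloured $c,c,c$. It is \emph{off} if they are precoloured $c,c+1,c$.

If the wire is off, every colouring of $x$ and $y$ extends properly: colour $p_2$ with $c$. If it is on, then $p_1$ and $p_3$ must receive the same colour, different from $c$. This is possible unless $x$ and $y$ carry the two colours other than $c$. Hence a wire which is on can be coloured properly if and only if its ends have the same colour.

Identify the vertices of $F$ with elements of $H$. Split the edges into nine matchings, viewed as involutions $\pi_1,\ldots,\pi_9$ of $H$. Take vertices $(h,j,i)$ for $h\in H$, $1\leq j\leq9$ and $0\leq i\leq 2d$, where the nine vertices $(h,j,0)$ are identified to one vertex $h$. Put a wire from $(h,j,i-1)$ to $(h,j,i)$ for $1\leq i\leq 2d$, and another to $(h+e_{\min(i,2d-i)},j,i)$ for $1\leq i<2d$. Join $(h,j,2d)$ to $h$ by an ordinary edge.

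For each $j$, routing gives vertex-disjoint paths of wires from the vertices $h$ to the vertices $(\pi_j(h),j,2d)$. Switch on the wires of those paths for which $\pi_j(h)\neq h$, and switch off all other wires. Add layers of isolated precoloured vertices until $|I_0|$ is a power of two. Then (i) holds.

Given a proper colouring of $F$, extended arbitrarily to $H$, copy the colour of $h$ along the switched-on paths starting at $h$. If $\pi_j(h)=h$, give $(h,j,2d)$ a colour different from that of $h$. Colour the remaining ends of wires arbitrarily and complete the wires. This proves (ii).

Conversely, an extension of $P$ induces a colouring of $F$. If the edge $\{h,\pi_j(h)\}$ is monochromatic, then $J$ has a monochromatic edge in a wire of the corresponding path or in the ordinary edge following it. These edges of $J$ are distinct, which proves (iii).
\end{proof}

We now define a game which is invariant under $\Gamma_0=H\times S_3$, although $P$ is not. An element $(h,\sigma)$ acts on colourings by $f\mapsto\sigma\circ f(\cdot+h)$. A \emph{question} $q$ is either an edge of $J$ or the set $W$. An \emph{answer} to an edge is a proper colouring of its two ends. An answer to $W$ is an element $g\in\Gamma_0$, which we read as the colouring $gP$ of $W$.

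The group $\Gamma_0$ acts freely on the pairs (question, answer), and all answers to one question lie in the same orbit. We call the orbits \emph{types} and index them by $\Z_m$, where $4\leq m=O(d)$. One type has the single question $W$, and each of the others has $|H|$ questions. A \emph{solution} is a choice of one answer for every question such that the answers agree on common vertices. The group $\Gamma_0$ permutes the solutions, and a solution exists if $F$ is good.

The referee chooses a type, a question $q$ of this type, and a vertex $x\in q$, each uniformly. The first player answers $q$ and the second names a colour for $x$. They win if they agree at $x$. Put $\ell=d^5$.

The second lemma bounds the value of the repeated game.

\begin{lemma}
\label{lem:game}
If $F$ is bad, the $\ell$-fold repetition has value at most $\zeta=e^{-c_0d}$, where $c_0>0$ is an absolute constant.
\end{lemma}

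\begin{proof}
Consider deterministic strategies for one round. By symmetry we may assume that the answer to $W$ is the identity. The second strategy is a colouring $f$. Every monochromatic edge $q$ of $f$ gives a lost pair $(q,x)$, and every $x\in W$ with $f(x)\neq P(x)$ gives the lost pair $(W,x)$. Correcting $f$ at such a vertex creates at most one monochromatic edge. So by Lemma~\ref{lem:routing}(iii) at least $\eta N$ pairs are lost. Each pair has probability at least $1/(m|W|)$, and $m|W|=O(d^2N)$. Thus the value is at most $1-c/d^2$ for some constant $c>0$, and we apply parallel repetition for projection games.
\end{proof}

The third lemma merges all types into one group and turns the game into a random partition of this group.

\begin{lemma}
\label{lem:partition}
In quasi-polynomial time one can construct a solvable group $\Gamma$ and an integer $s$, with $d^5\leq\ln s\leq\ln|\Gamma|=O(d^7)$, and sample a random map $\chi\colon\Gamma\to\Z_s$ with the following properties.
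\begin{enumerate}
\item[(i)] All fibres of $\chi$ have size $|\Gamma|/s$, and each $\chi(\gamma)$ is uniformly distributed.
\item[(ii)] If $F$ is good, there is $Y\subseteq\Gamma$ such that every outcome $\chi$ maps every translate $\gamma Y$ bijectively onto $\Z_s$.
\item[(iii)] If $F$ is bad, then for all $c\in\Z_s$ and all $Y\subseteq\Gamma$ with $|Y|\leq d^{K+8}s$,
\[
\Pr[c\notin\chi(Y)]\geq\exp\bigl(-(1+3\kappa)|Y|/s\bigr).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{row} is a sequence of $m$ pairs (question, answer) whose types are $\tau,\tau+1,\ldots,\tau+m-1$ for some $\tau\in\Z_m$. The wreath product $\Gamma_0\wr\Z_m$ acts simply transitively on rows, by acting on the entries separately and by rotating them. So we may identify
\[
\Gamma=(\Gamma_0\wr\Z_m)^\ell
\]
with the set of arrays consisting of $\ell$ rows, the action being left multiplication.

Call the set of arrays with prescribed questions a \emph{cell}. All cells have the same size. Let $U$ be the set of cells and $s=|U|=(m|H|^{m-1})^\ell$. The first column of a cell $u$ is a question $q(u)$ of the repeated game. If $u$ is uniform, then $q(u)$ has the referee's distribution.

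Let $U_q$ be the set of cells with first column $q=(q_1,\ldots,q_\ell)$. Its size is a product of $\ell$ factors $|H|^{m-2}$ or $|H|^{m-1}$. It is divisible by $|q_1|\cdots|q_\ell|$, because $|W|$ is a power of two and $|W|\leq|H|^2$. Independently for each $q$, choose a uniformly random map
\[
U_q\to q_1\times\cdots\times q_\ell,\qquad u\mapsto x(u),
\]
with fibres of equal size. The sets $C_x=\{u:x(u)=x\}$ partition $U$. For an array $\gamma$ in the cell $u$, let $\varphi(\gamma)\in\Z_3^\ell$ be the colours which its first column gives to $x(u)$. Finally choose, independently and uniformly, permutations $\theta_{x,\varphi}$ of $C_x$ for all $x$ and all $\varphi\in\Z_3^\ell$, and a bijection $\theta\colon U\to\Z_s$. Define
\[
\chi(\gamma)=\theta\bigl(\theta_{x(u),\varphi(\gamma)}(u)\bigr)\qquad(\gamma\in u).
\]

Permuting the colours in the first column shows that $\varphi$ takes all its values equally often on each cell. This gives the size of the fibres, and $\theta$ makes $\chi(\gamma)$ uniform. So (i) holds.

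For (ii), fix a solution and let $Y$ consist of the arrays all of whose entries belong to it. Every translate of $Y$ is described in the same way, with a possibly different solution at each position of the array. Hence it has exactly one element in every cell $u$, and the value of $\varphi$ at this element depends only on $x(u)$. So on each $C_x$ only one permutation $\theta_{x,\varphi}$ is used, and (ii) follows.

To prove (iii), write $|Y|=\lambda s$. Let $C_x$ be the part containing the uniformly random cell $\theta^{-1}(c)$. Let $p_\varphi$ be the proportion of cells in $C_x$ which contain some $\gamma\in Y$ with $\varphi(\gamma)=\varphi$. The permutations $\theta_{x,\varphi}$ are independent, so
\begin{equation}
\label{eq:product}
\Pr[c\notin\chi(Y)]=\E\prod_\varphi(1-p_\varphi),\qquad \E\sum_\varphi p_\varphi\leq\lambda .
\end{equation}

We show that all $p_\varphi$ are usually small. Put $B=\zeta^{-1/4}$ and call a cell \emph{light} if it contains at most $B$ elements of $Y$. At most a proportion $\lambda/B$ of all cells is not light. Define $p'_\varphi$ like $p_\varphi$, but counting only light cells in the numerator.

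Choose $u,u'\in C_x$ independently and uniformly, and let $q,q'$ be their first columns. Since the maps $u\mapsto x(u)$ have equal fibres, $(q,x)$ has the referee's distribution and $q'$ is an independent copy of $q$ given $x$. Since the maps for different first columns are independent, $u$ and $u'$ are independent and uniform in $U_q$ and $U_{q'}$, given any $(q,x,q')$ with $q\neq q'$.

The second player can sample $q'$ from $x$. If both players apply the same fixed answering rule to $q$ and $q'$, they win whenever $q=q'$. Hence $\Pr[q=q']\leq\zeta$. The players can also choose uniform cells in $U_q$ and $U_{q'}$ and answer according to uniformly random elements of $Y$ in these cells, if there are any. For light cells, each value of $\varphi$ shared by the two cells contributes at least $B^{-2}$ to the probability of winning. Separating the cases $q=q'$ and $q\neq q'$, we get
\[
\E\sum_\varphi(p'_\varphi)^2\leq B\zeta+B^2\zeta\leq 2B^2\zeta .
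\]
Therefore
\[
\E\max_\varphi p_\varphi\leq\lambda/B+B\sqrt{2\zeta}\leq(\lambda+2)\zeta^{1/4}\leq\kappa^3 .
\]
So with probability at least $1-\kappa^2$ all $p_\varphi$ are at most $\kappa$, and then $1-p_\varphi\geq e^{-p_\varphi/(1-\kappa)}$. Jensen's inequality on this event and \eqref{eq:product} give
\[
\Pr[c\notin\chi(Y)]\geq(1-\kappa^2)\exp\left(-\frac{\lambda}{(1-\kappa)(1-\kappa^2)}\right).
\]
For $\lambda\geq\kappa$ this implies (iii), since $-\ln(1-\kappa^2)\leq\kappa\lambda/(1-\kappa^2)$. For $\lambda<\kappa$ we use (i) instead: the probability is at least $1-\lambda\geq e^{-\lambda/(1-\kappa)}$.
\end{proof}

We can now define $X$. Because distances are symmetric, every vertex has to serve both as a set and as an element, and it has separate coordinates for the two roles. Put
\[
k=d^K,\qquad \Omega=\Z_s^k\times\Z_s^k,\qquad T(z_1,z_2)=(z_1,z_2+z_1),\qquad M=2s^2 .
\]
The automorphism $T$ of $\Omega$ has order $s$. Sample independent copies $\chi_t$ of $\chi$, one for each $t\in\Omega$. The vertices of $X$ are the tuples
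\[
v=(i,\gamma,\beta,a,b,z)\in\Z_2\times\Gamma\times\Gamma\times\Z_s\times\Z_s\times\Omega .
\]
We call $i$ the \emph{side} of $v$. A \emph{strand} is a set obtained by varying $z$ and fixing the other coordinates. For $v$ and $v'$ on opposite sides put
\[
t(v,v')=T^{-a-a'}(z'-z)=-t(v',v),
\]
and say that $v$ \emph{points to} $v'$ if
\[
\chi_{t(v,v')}(\beta'^{-1}\gamma)=b'-a .
\]
Two vertices are adjacent if they lie on opposite sides and each points to the other.

The fourth lemma establishes homogeneity and part (a) of the theorem.

\begin{lemma}
\label{lem:good}
$X$ is a Cayley graph of a solvable group and has degree $|X|/M$. If $F$ is good, there is a set of $M$ vertices in which every vertex of $X$ has exactly one neighbour.
\end{lemma}

\begin{proof}
For $g_0,g_1\in\Gamma$, $c_0,c_1\in\Z_s$ and $y\in\Omega$ consider the map
\[
(i,\gamma,\beta,a,b,z)\mapsto\bigl(i,\ g_i\gamma,\ g_{1-i}\beta,\ a+c_i,\ b+c_{1-i},\ T^{c_0+c_1}z+y\bigr).
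\]
For $v,v'$ on opposite sides it preserves $t(v,v')$, $\beta'^{-1}\gamma$ and $b'-a$, so it is an automorphism. These maps form a group $\Gamma^2\times(\Omega\rtimes\Z_s^2)$ which is simply transitive on each side. Replacing $i$ by $1-i$ is an automorphism normalizing this group. Together they generate a solvable group $G$ which is simply transitive on $X$.

To count the neighbours $v'$ of $v$, choose $a'$, $z'$ and $\beta'$ freely. Then $v$ points to $v'$ for exactly one $b'$, and $v'$ points to $v$ for exactly $|\Gamma|/s$ values of $\gamma'$. So the degree is $|\Gamma|^2|\Omega|=|X|/M$.

If $F$ is good, take $Y$ from Lemma~\ref{lem:partition}(ii) and put
\[
D=\{(i,\gamma,1,0,b,0): i\in\Z_2,\ \gamma\in Y,\ b\in\Z_s\}.
\]
Fix $v'$. All $v\in D$ on the opposite side have the same index $t=T^{-a'}z'$. Adjacency means $\chi_t(\beta'^{-1}\gamma)=b'$ and $\chi_{-t}(\gamma')=b-a'$. The first equation has exactly one solution $\gamma\in Y$, and the second has exactly one solution $b$.
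\end{proof}

The fifth lemma gives part (b), in a slightly stronger form needed later. Put
\[
L=\frac{\ln|\Omega|}{1+5\kappa}=\frac{2k\ln s}{1+5\kappa}\leq d^{K+8}.
\]

\begin{lemma}
\label{lem:bad}
If $F$ is bad, the following holds with probability $1-o(1)$. For every $D\subseteq X$ with $|D|\leq ML/(1+\kappa)$ there is a vertex which has no neighbour in $D$ and whose strand is disjoint from $D$.
\end{lemma}

\begin{proof}
Fix $D$. Its part $D_0$ on one of the two sides has at most $Ls^2/(1+\kappa)$ elements. The other side has $|\Gamma|^2s^2>|D|$ strands, so one of them, $\{v'_z:z\in\Omega\}$, misses $D$. Let $\gamma',\beta',a',b'$ be its fixed coordinates. Group the elements of $D_0$ by their $\Z_s$-coordinate $a$ and their $\Omega$-coordinate. This gives $R\leq Ls^2$ classes, with coordinates $(a_j,y_j)$ say. We may assume $R\geq1$. Adjacency between $v'_z$ and the $j$-th class depends only on the two copies of $\chi$ with indices
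\[
\pm t_j(z),\qquad t_j(z)=T^{-a_j-a'}(z-y_j).
\]

We claim that any two of these $2R$ bijections of $\Omega$ agree at a proportion at most $2^{-k}$ of the points $z=(z_1,z_2)$. For opposite signs, equality prescribes $2z_1$. For equal signs and $a_j\neq a_{j'}$, it prescribes $(a_j-a_{j'})z_1$. For equal signs and $a_j=a_{j'}$, it is impossible. The claim follows because multiplication by a nonzero element of $\Z_s$ has a kernel of index at least two.

Since $\ln R=O(d^7)$ and $k\geq d^8$, the $2R$ indices are distinct for at least half of all $z$. The index set of one $z$ meets those of at most $4R^2$ values of $z$. So there is $Z\subseteq\Omega$ with $|Z|\geq|\Omega|/(8R^2)$ such that all indices $\pm t_j(z)$ with $z\in Z$ are distinct. The events
\[
A_z=\{v'_z\text{ has no neighbour in }D\},\qquad z\in Z,
\]
are therefore independent.

Fix $z\in Z$ and first reveal the maps $\chi_{-t_j(z)}$. They determine the set $D'$ of elements of $D_0$ to which $v'_z$ points. By Lemma~\ref{lem:partition}(i) we have $\E|D'|=|D_0|/s$, so $|D'|\leq Ls$ with probability at least $\kappa/2$. Let $Y_j$ be the set of $\gamma$-coordinates of the elements of $D'$ in the $j$-th class. Then $A_z$ occurs if
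\[
b'-a_j\notin\chi_{t_j(z)}(\beta'^{-1}Y_j)\qquad\text{for all }j.
\]
These maps are independent of each other and of $D'$, and $\sum_j|Y_j|\leq|D'|$. So Lemma~\ref{lem:partition}(iii) gives $\Pr[A_z]\geq\frac{\kappa}{2}e^{-(1+3\kappa)L}$. As $|\Omega|=e^{(1+5\kappa)L}$ and $\kappa L\geq d^7\ln s$,
\[
\sum_{z\in Z}\Pr[A_z]\geq\frac{\kappa\,e^{2\kappa L}}{16L^2s^4}\geq s^4 .
\]
Hence the probability that no $A_z$ occurs is at most $e^{-s^4}$. There are at most $(|X|+1)^{ML}\leq e^{s^3}$ sets $D$, and a union bound finishes the proof.
\end{proof}

We have $\omega_1=1/M+1/|X|$ and
\[
\ln|X|=\ln|\Omega|+O(d^7)=(1+o(1))L .
\]
In particular the construction takes quasi-polynomial time. Theorem~\ref{thm:main} now follows from gap colouring and Lemmas~\ref{lem:good} and~\ref{lem:bad}. \qed

\section{Applications of Theorem~\ref{thm:main}}
\label{sec:applications}

\subsection{Spaces with Euclidean volume growth}

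The bound $(1+o(1))n\ln n$ for the covering density follows from \eqref{eq:RV} using only the volumes of balls. We show that it is the computational threshold among homogeneous spaces with the Euclidean volumes. The spaces below are given explicitly by a finite group of order $n^{O(n)}$ and a partition of that group.

\begin{corollary}
\label{cor:euclid}
Let $\varepsilon>0$. Consider compact groups $G\times\R/\Z$, with $G$ finite, equipped with Haar measure and a left-invariant metric such that $\omega_t=t^n$ for all $0\leq t\leq1$. Given such a space and a radius, it is hard to distinguish covering density at most $1+\varepsilon$ from covering density at least $(1-\varepsilon)n\ln n$.
\end{corollary}

\begin{proof}
Identify the graph $X$ of Section~\ref{sec:proof} with its group $G$, and let $S$ be the set of neighbours of $1$. The translations of the last coordinate form a normal subgroup $\Omega\cong\Z_s^{2k}$. It is disjoint from $S$, and its cosets are the strands. Put $\Delta=|G|/|\Omega|=M|\Gamma|^2$ and choose subgroups
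\[
\{1\}=G_0<G_1<\cdots<G_{2k}=\Omega<G_{2k+1}=G
\]
with all indices at most $\Delta$.

Let $n$ be the least integer with $n\ln n\geq(1+\varepsilon)\ln|G|$, and put $w=|G|^{-1/n}$. Since $\ln|G|\geq d^K$, we have $n\geq d^{K-1}$. If $K$ is large in terms of $\varepsilon$, then
\begin{equation}
\label{eq:room}
nw\geq n^{\varepsilon/(1+\varepsilon)}\geq d^8\geq2\ln(1+\Delta).
\end{equation}

Partition $G$ into the following symmetric blocks, in this order:
\[
G_0,\quad G_1\setminus G_0,\quad\ldots,\quad G_{2k}\setminus G_{2k-1},\quad S,\quad G\setminus(\Omega\cup S).
\]
For $y\in\R/\Z$ let $|y|\in[0,1]$ be twice the distance from $y$ to $0$. If $g$ lies in the block $C$ and the earlier blocks contain $\alpha$ elements in total, put
\[
\|(g,y)\|=\left(\frac{\alpha+|C|\,|y|}{|G|}\right)^{1/n}.
\]
This function is continuous and symmetric, and it vanishes only at the identity. Its $n$-th power is uniformly distributed on $[0,1]$. It remains to check subadditivity for the product of $(g,y)$ and $(g',y')$. We use that $b-a\leq\ln(b/a)$ for $0<a\leq b\leq1$.

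If $g=g'=1$, we only need the subadditivity of $|y|^{1/n}$.

If $g,g'\neq1$, let $j$ be minimal with $g,g'\in G_j$. One factor has norm at least $(|G_{j-1}|/|G|)^{1/n}$ and the other has norm at least $w$. The product has norm at most $(|G_j|/|G|)^{1/n}$, which exceeds the first bound by at most $(\ln\Delta)/n\leq w$.

Finally let $g'=1\neq g$; the order of the factors is irrelevant here. The block of $g$ satisfies $|C|\leq\Delta\alpha$, so
\[
\|(g,y+y')\|-\|(g,y)\|\leq\tfrac1n\ln(1+\Delta|y'|).
\]
We need this to be at most $\|(1,y')\|=w|y'|^{1/n}$. For $|y'|\geq2^{-n}$ this follows from \eqref{eq:room}. For $|y'|<2^{-n}$, note that \eqref{eq:room} gives $\Delta\leq e^{n/2}\leq2^{n-1}$ and $1/n\leq w$, so that $\Delta|y'|/n\leq w|y'|^{1/n}$.

Thus $\|\cdot\|$ defines a left-invariant metric with $\omega_t=t^n$. Choose $r$ with $r^n=(|\Omega|+|S|)/|G|=(1+o(1))/M$. The ball of radius $r$ around the identity is
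\[
\bigl((\Omega\cup S)\times\R/\Z\bigr)\cup\bigl(G\times\{0\}\bigr).
\]
If $F$ is good, $M$ such balls cover the space by Lemma~\ref{lem:good}. Conversely, given a finite covering, consider the points $(g,y)$ for a fixed $y$ which is not the second coordinate of any centre. They show that the set $D$ of first coordinates of the centres satisfies $D(\Omega\cup S)=G$. So if $F$ is bad, Lemma~\ref{lem:bad} shows that with probability $1-o(1)$ the density is at least
\[
(1-o(1))\ln|G|=\frac{1-o(1)}{1+\varepsilon}\,n\ln n\geq(1-\varepsilon)n\ln n.\qedhere
\]
\end{proof}

\subsection{Abelian groups and tori}

The groups above are not abelian. A variant of the argument works in elementary abelian $2$-groups, with a weaker factor.

\begin{theorem}
\label{thm:abelian}
For every $\varepsilon>0$ it is hard to approximate $\cN(X,1)$ within $(\ln|X|)^{1-\varepsilon}$ for Cayley graphs $X$ of the groups $\F_2^n$.
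\end{theorem}

\begin{proof}
We again construct a game, then a random set, and then a graph.

\emph{The game.} Add isolated vertices to the graph $J$ of Lemma~\ref{lem:routing} so that its vertex set becomes an $\F_2$-vector space $V\supseteq H$ with $|V|=O(dN)$. Let $E\subseteq V$ consist of $0$, a basis, and all sums $x+x'$ of adjacent vertices. Translation invariance gives $|E|=O(d)$. The set $\Sigma$ of answers consists of the pairs $(x,c)\in V\times\Z_3$ such that $c=P(x)$ if $x\in W$. The referee chooses $v\in V$ and $e\in E$ uniformly and asks $v$ and $v+e$. Answers $(x,c)$ and $(x',c')$ win if
\[
x+x'=e,\qquad c=c'\text{ when }e=0,\qquad c\neq c'\text{ when $x,x'$ are adjacent}.
\]
If $f$ is a proper colouring extending $P$, then $v\mapsto(v+h,f(v+h))$ always wins, for every $h\in V$.

Let $F$ be bad and suppose that the players lose with probability $\delta$. By the case $e=0$, their strategies differ on a proportion $O(\delta d)$ of $V$. So if both use the first strategy $v\mapsto(x(v),c(v))$, they lose with probability $O(\delta d)$ for each fixed $e$. Join two independent uniform points of $V$ by changing one coordinate at a time. This shows that their offsets $x(v)+v$ differ with probability $O(\delta d^2)$. Hence one offset $h$ is used by all but a proportion $O(\delta d^2)$ of the points $v$. For the points using it, colour $v+h$ with $c(v)$, and complete this to an extension of $P$. The result has $O(\delta d^2|V|)$ monochromatic edges, so $\delta\geq c/d^3$ for a constant $c>0$. By Holenstein's bound, $\ell=d^{11}$ repetitions reduce the value to at most $e^{-c_1d}$ for a constant $c_1>0$.

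\emph{The random set.} Let $\F$ be a field of characteristic two with $|\Sigma|^\ell<|\F|\leq2|\Sigma|^\ell$, and identify the answers in $\Sigma^\ell$ with distinct nonzero elements of $\F$. An \emph{$a$-curve} is a translate of $\{(\xi,a\xi^3):\xi\in\F\}$ in $\F^2$. A curve determines $a$, there are at most $|\F|^3$ curves, and two distinct curves share at most three points. Put
\[
A=V^\ell\times\F^2,\quad s=|V|^\ell|\F|,\quad t=10\ln|\F|,\quad p=t/|\F|,\quad L=d^K .
\]
A \emph{witness} for the questions $(v,v')$ of the repeated game is a set $(\{v\}\times C)\cup(\{v'\}\times C')$, where $C$ is an $a$-curve, $C'$ is an $a'$-curve, and $(a,a')$ wins. Choose $(v,v')$ as the referee does, and sample each point of $\{v,v'\}\times\F^2$ independently with probability $p$. Let $R$ be the sample if it meets every witness, and let $R=\{v,v'\}\times\F^2$ otherwise.

If $F$ is good, let $Y\subseteq A$ contain above each $v$ one curve for the answer $(v_i,f(v_i))_{i\leq\ell}$. Then $|Y|=s$, and every translate of $Y$ contains a witness for each possible pair of questions. So $R$ always meets every translate of $Y$.

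If $F$ is bad, we claim that
\begin{equation}
\label{eq:miss}
\Pr[R\cap Y=\emptyset]\geq e^{-20t\lambda}\qquad\text{whenever } Y\subseteq A,\ |Y|=\lambda s,\ \lambda\leq L .
\end{equation}
Call a curve $C$ \emph{heavy} at $v$ if at least half of $\{v\}\times C$ lies in $Y$. Let $\beta$ be the probability that $(v,v')$ has a witness made of two heavy curves. On average $Y$ has $\lambda|\F|$ points above $v$, so $\beta\leq2\lambda$. With probability at least $3/4$, it has at most $8L|\F|$ points above each of $v$ and $v'$. Then there are fewer than $32L$ heavy curves at each of them, because $32L$ heavy curves contain at least $16L|\F|-\frac32(32L)^2>8L|\F|$ points of $Y$. Letting the players answer with random heavy curves, we obtain
\[
\beta\leq\tfrac14+(32L)^2e^{-c_1d}\leq\tfrac12 .
\]

Now fix $(v,v')$ without such a witness, and let $j$ be the number of points of $Y$ in $\{v,v'\}\times\F^2$. If $j=0$, then $R$ misses $Y$. Otherwise, $R$ misses $Y$ provided that the sample misses $Y$ and meets every non-heavy curve above $v$ or $v'$ outside $Y$. This has probability at least
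\[
(1-p)^j\bigl(1-2|\F|^3e^{-t/2}\bigr)\geq(1-p)^{j+1}\geq e^{-4pj}.
\]
The conditional mean of $j$ over these pairs $(v,v')$ is at most $4\lambda|\F|$. Jensen's inequality gives the lower bound $(1-\beta)e^{-16t\lambda}\geq e^{-4\lambda-16t\lambda}$, which proves \eqref{eq:miss}.

\emph{The graph.} Let $k=\lceil40tL\rceil$ and take independent copies $R_z$ of $R$ for $z\in\F_2^k$. Let $X$ be the Cayley graph of $A\times\F_2^k$ for the set $S=\{(\gamma,z):\gamma\in R_z\}\setminus\{0\}$, which is automatically symmetric. If $F$ is good, the unit balls around $Y\times\{0\}$ cover $X$, so $\cN(X,1)\leq s$.

Let $F$ be bad and fix $D\subseteq X$ with $|D|\leq Ls$. Write $D=\bigcup_jD_j\times\{z_j\}$ with distinct $z_j$, and choose $\gamma\in A$ outside all $D_j$. The point $(\gamma,z)$ is uncovered if $R_{z+z_j}$ misses $\gamma+D_j$ for every $j$. By \eqref{eq:miss} this has probability at least $e^{-20tL}$. There are at least $2^k/(Ls)^2$ values of $z$ whose index sets $\{z+z_j\}_j$ are pairwise disjoint. So $D$ is the set of centres of a covering with probability at most $\exp(-e^{7tL}/(Ls)^2)$. Both $t$ and $\ln s$ have order $d^{12}$, so a union bound over the at most $(|X|+1)^{Ls}$ sets $D$ gives $\cN(X,1)>Ls$ with probability $1-o(1)$.

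Finally $\ln|X|=O(d^{K+12})$, so $L>(\ln|X|)^{1-\varepsilon}$ if $K$ is large.
\end{proof}

Identify $\F_2^n$ with the points of order at most two in the torus $\R^n/\Z^n$, and put $Q=(S\cup\{0\})+[0,1/2)^n$. Every translate of $Q$ meets $\F_2^n$ in a translate of $S\cup\{0\}$. So the least number of translates of $Q$ covering the torus equals $\cN(X,1)$. This gives a lower bound for the problem of covering by translates of a general set, which is the last application in \cite{RV}.

\begin{corollary}
For every $\varepsilon>0$ it is hard to approximate within $n^{1-\varepsilon}$ the least number of translates of a set $Q$ needed to cover $\R^n/\Z^n$, where $Q$ is a union of half-open cubes of side $1/2$ and the input has size $2^n$.
\end{corollary}

We do not know whether the factor $(1-\varepsilon)\ln|X|$ of Theorem~\ref{thm:main} can be reached in abelian groups, or by a polynomial-time reduction.

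\begin{thebibliography}{99}

\bibitem{Benes} V.E.~Bene\v{s}, \emph{Mathematical Theory of Connecting Networks and Telephone Traffic}, Academic Press, 1965.

\bibitem{BJR} B.~Bollob\'as, S.~Janson, O.~Riordan, On covering by translates of a set, \emph{Random Structures Algorithms} 38 (2011), 33--67.

\bibitem{Chvatal} V.~Chv\'atal, A greedy heuristic for the set-covering problem, \emph{Math. Oper. Res.} 4 (1979), 233--235.

\bibitem{CGV} B.~Codenotti, I.~Gerace, S.~Vigna, Hardness results and spectral techniques for combinatorial problems on circulant graphs, \emph{Linear Algebra Appl.} 285 (1998), 123--142.

\bibitem{DM} I.~Dinur, O.~Meir, Derandomized parallel repetition via structured PCPs, \emph{Comput. Complexity} 20 (2011), 207--327.

\bibitem{DS} I.~Dinur, D.~Steurer, Analytical approach to parallel repetition, \emph{Proc. STOC} 2014, 624--633; arXiv:1305.1979.

\bibitem{Feige} U.~Feige, A threshold of $\ln n$ for approximating set cover, \emph{J. ACM} 45 (1998), 634--652.

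\bibitem{FHKS} U.~Feige, M.M.~Halld\'orsson, G.~Kortsarz, A.~Srinivasan, Approximating the domatic number, \emph{SIAM J. Comput.} 32 (2002), 172--195.

\bibitem{FLT} U.~Feige, L.~Lov\'asz, P.~Tetali, Approximating min sum set cover, \emph{Algorithmica} 40 (2004), 219--234.

\bibitem{GR} C.~Godsil, B.~Rooney, Hardness of computing clique number and chromatic number for Cayley graphs, \emph{European J. Combin.} 62 (2017), 147--166.

\bibitem{Holenstein} T.~Holenstein, Parallel repetition: simplifications and the no-signaling case, \emph{Theory Comput.} 5 (2009), 141--172; arXiv:cs/0607139.

\bibitem{LY} C.~Lund, M.~Yannakakis, On the hardness of approximating minimization problems, \emph{J. ACM} 41 (1994), 960--981.

\bibitem{OpenAI} OpenAI, Translative covering densities of order $n\log n$, preprint, September 2026, github.com/openai/math.

\bibitem{Petrank} E.~Petrank, The hardness of approximation: gap location, \emph{Comput. Complexity} 4 (1994), 133--157.

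\bibitem{PS} A.~Polishchuk, D.A.~Spielman, Nearly-linear size holographic proofs, \emph{Proc. STOC} 1994, 194--203.

\bibitem{RV} J.H.~Rolfes, F.~Vallentin, Covering compact metric spaces greedily, \emph{Acta Math. Hungar.} 155 (2018), 130--140; arXiv:1710.06002.

\end{thebibliography}

\end{document}
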